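\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\NC}{\mathrm{NC}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}

\title{Timing Analysis with Chain Covers for\\ GFP Scheduled DAG Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sporadic DAG tasks with constrained deadlines under preemptive global fixed-priority scheduling on identical cores. A node may execute for any time between zero and its worst case, and the nodes of one task may be served in any order. We give a response-time test that covers each DAG with chains and counts only the uncovered work as interference. It dominates the analysis of Melani et al.\ and the carry-in/body/carry-out analysis taken over all window alignments, and it can save an unbounded factor in cores. For every priority order, a task-set that is schedulable on $m$ unit-speed cores is accepted, in polynomial time, on $m+d$ cores of speed $1+13m/(d+1)$. This trade-off is nearly optimal. Unless $\mathrm{P}=\mathrm{NP}$, for fixed rational $0\le\beta<2$ and $\epsilon>0$, no sound pseudo-polynomial test achieves speed $1+m^{1-\beta-\epsilon}$ with $d=\lfloor m^\beta\rfloor$.
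\end{abstract}

\section{Introduction}

Parallel real-time software is commonly modelled by recurrent directed acyclic graphs (DAGs) and run under a \emph{global fixed-priority} (GFP) scheduler. Marinho and Petters~\cite{MP} proposed a sufficient schedulability condition for this setting. Their scheme, also followed by later work, looks for a response-time bound $R_k$ of task $\tau_k$ such that
\begin{equation}\label{eq:classical}
R_k\ \ge\ L_k+\frac1m\Big(C_k-L_k+\sum_{i<k}W_i(R_k)\Big).
\end{equation}
Here $m$ is the number of cores, $C_k$ is the volume of $\tau_k$, $L_k$ is its critical path length, and $W_i$ bounds the workload of a higher priority task. The scheme charges all of this workload, even the part that is too sequential to fill the platform. It also leaves open how far such a test is from an exact one. This paper addresses both points.

\paragraph{Related Work}
For sequential tasks, Bertogna and Cirinei~\cite{BC} capped the interference of each task, since it occupies only one core. Guan et al.~\cite{Guan}, using a window extension of Baruah~\cite{Baruah}, limited carry-in to $m-1$ tasks, and \cite{MP} carried this idea over to DAGs. Melani et al.~\cite{Melani} bounded $W_i$ by treating jobs as perfectly parallel. Fonseca et al.~\cite{F17,F19} used the graph structure to bound the carry-in and carry-out jobs, and Dinh et al.~\cite{Dinh} computed the carry-out workload by an integer program. To our knowledge these are the tightest response-time analyses for this model.

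For a DAG running alone, He et al.~\cite{He22,He23} improved Graham's bound~\cite{Graham} by using several paths; Ueter et al.~\cite{Ueter} did so with node priorities. The quantitative guarantees that we know for GFP scheduled DAGs concern particular priority orders. They include the speedup factor $3-1/m$ of deadline-monotonic priorities~\cite{Bonifaci} and the capacity augmentation bound $(7+\sqrt{33})/4$ of rate-monotonic priorities with implicit deadlines~\cite{Jiang}.

\paragraph{This Research}
We replace Eq.~\eqref{eq:classical} by a condition in which each task may exchange work in the numerator for cores in the denominator (Theorem~\ref{th:test}). It combines the cap of~\cite{BC}, the limited carry-in of~\cite{Guan,MP} and the multi-path bound of~\cite{He23}, and it extends the latter to inter-task interference. Theorem~\ref{th:dom} compares it with the earlier workload bounds.

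We then measure the test against exact schedulability under the \emph{same, arbitrary} priority order, allowing extra cores and extra speed as in~\cite{PSTW}. With $d$ extra cores, speed $1+13m/(d+1)$ suffices (Theorem~\ref{th:acc}). For $d=\lfloor m^\beta\rfloor$ with rational $0\le\beta<2$, this is at most $1+13m^{1-\beta}$, and no sound pseudo-polynomial test has a smaller exponent unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:hard}). These two theorems assume that nodes may complete arbitrarily early, and they leave the order of nodes within a task unspecified.

\section{System Model}

\paragraph{Task specifications}
The task-set is $\mathcal T=\{\tau_1,\dots,\tau_n\}$. Task $\tau_i=\langle G_i,D_i,T_i\rangle$ releases jobs at least $T_i$ apart, with relative deadline $D_i\le T_i$. Each job is a copy of the DAG $G_i$. Node $v$ has a worst-case execution time (WCET) $c_v\ge0$, and in each job it executes for an arbitrary time in $[0,c_v]$. Parameters are integers and time is continuous.

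An unfinished node of a released job is \emph{ready} once its parents have completed. If its execution time is zero, it completes at that instant. The \emph{volume} $C_i>0$ is the total WCET of $G_i$, and the \emph{critical path length} $L_i$ is the largest total WCET of a path. We write $b_v$ for the largest total WCET of a path ending at a parent of $v$, with $b_v=0$ if $v$ has no parent. Also, $x^+\equals\max(x,0)$.

\paragraph{Platform and scheduler specifications}
There are $m$ identical cores, of unit speed unless stated otherwise. Speed $s$ divides all execution times by $s$. A smaller index means a higher priority. At each instant the scheduler runs the $m$ ready nodes of highest priority, or all ready nodes if there are fewer. Ties within a task are broken arbitrarily, and preemption and migration are free. A schedule is constant on half-open intervals and changes finitely often in bounded time.

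The task-set is \emph{schedulable} if no choice of releases, execution times and ties causes a deadline miss. In that case $R_k^*$ denotes the supremum of the response times of $\tau_k$. A test is \emph{sound} if it accepts only schedulable task-sets. It remains sound when nodes also have minimum execution times, as in~\cite{MP}.

\begin{Definition}[Accuracy]
A test is $(d,s)$-\emph{accurate}, for functions $d(m)$ and $s(m)$, if every task-set schedulable on $m$ unit-speed cores is accepted, with the same priorities, on $m+d(m)$ cores of any rational speed at least $s(m)$.
\end{Definition}

\section{Chain Covers and Self-Interference}

A \emph{chain} is a set of nodes that lie on a common path. At most one node of a chain is ready at any instant.

\begin{Definition}[Residual volume]
The \emph{residual volume} $u_i(j)$ is the least total WCET that $j$ chains of $G_i$ leave uncovered. For $x\ge0$, let
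\[
g_i(x)\equals\min_{j\ge0}\{jx+u_i(j)\}.
\]
\end{Definition}

Thus $u_i(0)=C_i$ and $u_i(1)=C_i-L_i$. All values $u_i(j)$ can be computed in polynomial time by minimum-cost flow~\cite[Theorem~2]{He23}. A job executes at most $g_i(x)$ work in $x$ time units. The next lemma, a weighted form of the Greene--Kleitman theorem, shows that this is attained on unlimited cores. In particular, the carry-out workload of~\cite{Dinh} needs no integer program.

\begin{lemma}[Largest Workload of a Job]\label{lem:GK}
For rational $x>0$ there are execution times $c'_v\in[0,c_v]$ of total $g_i(x)$ under which no path is longer than $x$. If $p$ attains the minimum in $g_i(x)$, then $G_i$ has $p$ disjoint chains of length exactly $x$ under $c'$.
\end{lemma}
\begin{proof}
Scale $x$ and the WCETs to integers. Form a partial order from the ancestor relation by replacing each $v$ with a chain of $c_v$ elements. By~\cite{GK}, the largest union of $x$ antichains has size $\min\sum_K\min(|K|,x)$, the minimum being over all partitions into chains $K$. If $j$ chains of a partition are longer than $x$, its sum is at least $jx+u_i(j)$. So some union of $x$ antichains has at least $g_i(x)$ elements. Let $c'_v$ count the elements of $v$ in it. Every chain then has length at most $x$ under $c'$.

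Take $p$ disjoint chains that leave $u_i(p)$ uncovered. They give $\sum_vc'_v\le px+u_i(p)=g_i(x)$. Hence equality holds, and each of these chains has length $x$.
\end{proof}

We next adapt Graham's path argument~\cite{Graham} to a subset of the nodes. Let $x_v(\theta)$ be the execution that $v$ has received before time $\theta$.

\begin{lemma}[Progress]\label{lem:prog}
Let $\mathcal K$ be a set of nodes of one job and let $Y$ be a finite union of intervals. Suppose that at each instant of $Y$, every unfinished node of $\mathcal K$ runs or has a running ancestor in $\mathcal K$. If $v\in\mathcal K$ does not complete before $\theta$, then
\[
|Y\cap(-\infty,\theta)|\le b_v+x_v(\theta).
\]
\end{lemma}
\begin{proof}
We use induction in topological order. If $v$ has no ancestor in $\mathcal K$, it runs at every instant of $Y$ before $\theta$. Otherwise let $w$ be its last ancestor in $\mathcal K$ to complete, and let $\theta'$ be the smaller of $\theta$ and that completion time. The part of $Y$ before $\theta'$ has length at most $b_w+c_w\le b_v$, and $v$ runs throughout $Y\cap[\theta',\theta)$.
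\end{proof}

Let $\mu_i(\theta)$ be the number of cores used by $\tau_i$ at time $\theta$. The \emph{excess of $\tau_i$ over $j$ cores} in a window is the integral of $(\mu_i-j)^+$ over the window. For $j=0$ this is the usual workload. A vector $\mathbf j=(j_1,\dots,j_k)$ of non-negative integers is \emph{admissible} if $j_k\ge1$ and
\[
\delta(\mathbf j)\equals m+1-\sum_{i\le k}j_i\ \ge\ 1 .
\]

\begin{lemma}[Delay of a Job]\label{lem:delay}
Let a job $J$ of $\tau_k$ be released at $r\ge t_0$, and let all cores run higher priority nodes throughout $[t_0,r)$. Suppose that no other job of $\tau_k$ runs in $[t_0,t_0+t)$ and that $J$ has work left at $t_0+t$. Then, for every admissible $\mathbf j$,
\[
\delta(\mathbf j)\,(t-L_k)<u_k(j_k)+\sum_{i<k}X_i ,
\]
where $X_i$ is the excess of $\tau_i$ over $j_i$ cores in this window.
\end{lemma}
\begin{proof}
Write $\delta=\delta(\mathbf j)$ and fix $j_k$ chains of $J$ that leave $u_k(j_k)$ uncovered. Call an instant of the window \emph{busy} if all cores run nodes of $\tau_1,\dots,\tau_k$, and \emph{free} otherwise. At a free instant $J$ has been released and all its ready nodes run. Split the window into four sets, with lengths as follows:
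\begin{itemize}
\item $F_0$: free, and only covered nodes of $J$ run;
\item $F_1$: the other free instants;
\item $B_0$: busy, and $j_k$ covered nodes of $J$ run;
\item $B_1$: the other busy instants.
\end{itemize}
Lemma~\ref{lem:prog}, applied to all nodes and the free instants, gives
\begin{equation}\label{eq:p1}
F_0+F_1\le L_k .
\end{equation}
At an instant counted in $B_0$, each of the $j_k$ chains has a running node, which equals or precedes every unfinished node of that chain. So Lemma~\ref{lem:prog} also applies to the covered nodes and the instants counted in $F_0$ or $B_0$. If such instants exist, take for $v$ a covered node that runs in their last stretch. This gives
\begin{equation}\label{eq:p2}
F_0+B_0\le L_k .
\end{equation}

Let $\xi(\theta)$ be the number of running uncovered nodes of $J$ plus $\sum_{i<k}(\mu_i(\theta)-j_i)^+$. Over the window,
\begin{equation}\label{eq:p3}
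\textstyle\int\xi\le u_k(j_k)+\sum_{i<k}X_i .
\end{equation}
At a busy instant with $q$ running covered nodes, $\xi\ge m-q-\sum_{i<k}j_i=\delta-1+j_k-q$. Therefore
\begin{align*}
\textstyle\int\xi&\ge F_1+(\delta-1)B_0+\delta B_1\\
&=\delta t-(\delta-1)(F_0+F_1)-(F_0+B_0)\\
&\ge\delta(t-L_k).
\end{align*}
If an uncovered node has work left at $t_0+t$, then Eq.~\eqref{eq:p3} is strict. If a covered node has, then Lemma~\ref{lem:prog} applied to it makes Eq.~\eqref{eq:p2} strict. One of the two cases occurs.
\end{proof}

\section{Upper-bound on the Excess and Schedulability Condition}

For carry-in jobs we use the function of Fonseca et al.~\cite{F17},
\[
A_i(y)\equals\sum_{v\in G_i}\min\{c_v,(b_v+c_v-L_i+y)^+\}.
\]
It is the work in the last $y$ time units of a job that runs for its WCETs on unlimited cores. It is non-decreasing and equals $C_i$ for $y\ge L_i$. A critical path shows that $A_i(y)\ge y$ on $[0,L_i]$.

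\begin{Definition}[Valid pair]
A pair $(R_i,Q_i)$ with $R_i\le D_i$ and $L_i\le Q_i\le\infty$ is \emph{valid} if every job of $\tau_i$ completes within $R_i$ and, for all $a\ge0$, has at most $A_i(Q_i-a)$ work left $a$ time units after its release.
\end{Definition}

For $0\le j<m$, and with $\bar x=\min(x^+,R_i)$, define
\begin{multline*}
e_i(j,x)\equals\min\Big\{(m-j)\bar x,\\
\min_{j\le j'\le m}\big(u_i(j')+(j'-j)\bar x\big)\Big\}.
\end{multline*}
This is non-decreasing in $x$ and at most $u_i(j)$. Next, let
\[
W_i^{\NC}(j,t)\equals\sum_{\ell\ge0}e_i(j,t-\ell T_i),
\]
\begin{multline}\label{eq:CI}
W_i^{\CI}(j,t)\equals\max_{0\le a\le R_i}\Big[W_i^{\NC}(j,t+a-T_i)\\
+\min\big\{e_i(j,\min(t,R_i-a)),\,A_i(Q_i-a)\big\}\Big].
\end{multline}
The choice $a=0$ shows that $W_i^{\CI}\ge W_i^{\NC}$. A task has \emph{carry-in} for a window if one of its jobs is released before the window and is unfinished at its start.

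\begin{lemma}[Upper-bound on the Excess]\label{lem:excess}
Let $(R_i,Q_i)$ be valid. The excess of $\tau_i$ over $j$ cores in a window of length $t$ is at most $W_i^{\CI}(j,t)$. Without carry-in it is at most $W_i^{\NC}(j,t)$.
\end{lemma}
\begin{proof}
Jobs of $\tau_i$ do not overlap, so their contributions add. We have $(\mu_i-j)^+\le m-j$. For any $j'\ge j$ chains, $(\mu_i-j)^+$ is also at most $j'-j$ plus the number of running nodes outside these chains. So a job that is pending for at most $x$ time units of the window contributes at most $e_i(j,x)$.

Without carry-in, the releases occur no earlier than $0,T_i,2T_i,\dots$ into the window, which gives $W_i^{\NC}$. A carry-in job of age $a$ is pending for at most $\min(t,R_i-a)$ and contributes no more than its remaining work. The next release is at least $T_i-a$ into the window. This gives Eq.~\eqref{eq:CI}.
\end{proof}

Below, $S$ ranges over the subsets of $\{1,\dots,k-1\}$ with at most $m-1$ elements. We write $W_i^S$ for $W_i^{\CI}$ if $i\in S$ and for $W_i^{\NC}$ otherwise. With $\mathbf j$ ranging over admissible vectors, let
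\begin{equation}\label{eq:Phi}
\Phi_k(t)\equals L_k+\max_S\min_{\mathbf j}
\frac{u_k(j_k)+\sum_{i<k}W_i^S(j_i,t)}{\delta(\mathbf j)} .
\end{equation}

\begin{theorem}[Sufficient Schedulability Condition]\label{th:test}
Suppose that, for $k=1,\dots,n$,
\begin{gather}
\Phi_k(R_k)\le R_k\le D_k,\label{eq:R}\\
Q_k\ge L_k+\frac1m\Big(C_k-L_k+\max_S\sum_{i<k}W_i^S(0,R_k)\Big).\label{eq:Q}
\end{gather}
Then every pair $(R_k,Q_k)$ is valid. In particular, the constrained deadline task-set $\mathcal T$ is GFP schedulable on $m$ cores.
\end{theorem}
\begin{proof}
We use induction on $k$, and then on the jobs of $\tau_k$. Let $J$ be released at $r$. As in~\cite{Guan}, let $t_0\le r$ be the earliest instant such that all cores run higher priority nodes throughout $[t_0,r)$. Just before $t_0$, fewer than $m$ such nodes are ready. So the set $S$ of higher priority tasks with carry-in at $t_0$ has at most $m-1$ elements.

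Since $R_k\le T_k$, no other job of $\tau_k$ runs in $[t_0,t_0+R_k)$. If $J$ had work left at $t_0+R_k$, Lemmas~\ref{lem:delay} and~\ref{lem:excess} would give $R_k<\Phi_k(R_k)$. Hence $J$ completes by $r+R_k$.

It remains to bound the work left, and we may assume $Q_k<\infty$. Suppose that $J$ has work $\rho>0$ left at $t_0+t\ge r$, so that $t<R_k$. Let $F$ be the free time in $[t_0,t_0+t)$. By Lemma~\ref{lem:prog}, $F\le L_k$, and an unfinished node $v$ has at most $\min(c_v,b_v+c_v-F)$ work left. Thus $\rho\le A_k(L_k-F)$. Counting the work executed in the window gives
\[
m(t-F)+F\le C_k-\rho+\sum_{i<k}W_i^S(0,R_k).
\]
With $y=Q_k-t$, Eq.~\eqref{eq:Q} turns this into
\[
\rho+(m-1)(L_k-F)\le my .
\]
If $L_k-F\le y$, then $\rho\le A_k(y)$ by monotonicity. Otherwise $\rho\le y<L_k$, and again $\rho\le A_k(y)$. The age of $J$ is at most $t$, so the pair is valid.
\end{proof}

\noindent{\bf Evaluating the condition.}
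The inequality $\Phi_k(t)\le t$ can be decided in polynomial time. Only values of $j$ up to the number of nodes of $G_i$ matter. In $W_i^{\NC}$, all non-zero terms but the last are equal. The bracket in Eq.~\eqref{eq:CI} is piecewise linear in $a$ with polynomially many pieces, so it suffices to check its breakpoints.

The sets $S$ and the vectors $\mathbf j$ need not be enumerated. Let $B=t-L_k\ge0$, $w_k=u_k$, and $w_i=W_i^S(\cdot,t)$ for $i<k$. For a given $S$ we need
\[
\sum_{i\le k}\big(j_iB+w_i(j_i)\big)\le(m+1)B
\quad\text{and}\quad\sum_{i\le k}j_i\le m .
\]
If the first inequality is strict, it implies the second. So give each task its lexicographically least pair $(jB+w_i(j),j)$, with $j\ge1$ for $\tau_k$. A suitable $\mathbf j$ exists exactly when the sum of these pairs is lexicographically at most $((m+1)B,m)$. The worst $S$ consists of the at most $m-1$ tasks whose pairs increase most with carry-in.

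\noindent{\bf Two tests.}
The \emph{one-point test} checks Eq.~\eqref{eq:R} with $R_k=D_k$ and $Q_k=\infty$. It runs in polynomial time. The \emph{iterative test} fixes a time grid that contains all parameters and, in priority order, takes the least grid values $R_k$ and $Q_k$ that satisfy Eqs.~\eqref{eq:R} and~\eqref{eq:Q}. It needs at most one evaluation per grid point in $[L_k,D_k]$. All the functions $W_i^S$ are non-decreasing in $t$, $R_i$ and $Q_i$. The iterative test therefore accepts whenever the conditions have a solution on the grid, and whenever the one-point test accepts.

\section{Comparison with Earlier Analyses}

For $k=1$, Eq.~\eqref{eq:Phi} is the multi-path bound of~\cite{He23}. The single vector $\mathbf j=(0,\dots,0,1)$ gives the scheme of~\cite{MP}, namely Eq.~\eqref{eq:classical} with $m-1$ carry-in tasks. The proof of Theorem~\ref{th:test} uses $W_i^S$ only through Lemma~\ref{lem:excess}. Any other safe workload bound, for example one that exploits minimum execution times, can thus be included by taking a minimum.

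We compare explicitly with two bounds. That of Melani et al.~\cite{Melani} is $W_i(t)=\omega(t+R_i-C_i/m)$, where
\[
\omega(z)=\sum_{\ell\ge0}\min\{C_i,\,m(z-\ell T_i)^+\}.
\]
The \emph{three-part bound} underlies~\cite{F17,F19,Dinh}. It charges $\min\{A_i(y),my\}$ to a carry-in job whose bound $R_i$ expires $y\le t$ into the window, and $C_i$ to each body job. It charges $\min\{g_i(x),mx\}$, or an over-estimate of it, to a carry-out job released $x$ before the end. We take the maximum over all alignments of the window with a periodic release sequence.

\begin{theorem}[Dominance]\label{th:dom}
If numbers $R_k\le D_k$ satisfy Eq.~\eqref{eq:classical} with either of these two bounds, then they satisfy Eqs.~\eqref{eq:R} and~\eqref{eq:Q} with $Q_k=R_k$. Moreover, for each integer $M\ge2$, the one-point test accepts on two cores a task-set for which Eq.~\eqref{eq:classical} needs at least $M/2$ cores with any safe workload bound.
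\end{theorem}
\begin{proof}
Take $\mathbf j=(0,\dots,0,1)$. It suffices to show $W_i^{\CI}(0,t)\le W_i(t)$. Note that $e_i(0,x)\le\min\{g_i(x),mx\}\le C_i$ for $x\ge0$.

Consider the three-part bound. If $R_i-a\le t$, the bracket in Eq.~\eqref{eq:CI} is bounded term by term by the alignment with $y=R_i-a$. Otherwise the bracket is at most $\min\{g_i(t),mt\}$, the charge of a job released at the start of the window.

For the bound of~\cite{Melani}, the bracket is at most $mt$, and also at most $\min\{C_i,m(R_i-a)\}+\omega(t+a-T_i)$. The slope of $\omega$ lies in $[0,m]$, so the latter expression is largest at $a_0=R_i-C_i/m$. If $t+a_0\ge C_i/m$, its value there is $\omega(t+a_0)$. Otherwise $\omega(t+a_0)=m(t+a_0)\ge mt$.

For the second claim, take two equal tasks without edges. Each has one node of WCET $M^2$ and $M$ unit nodes, with $D=M^2+2M$ and $T=4M^2$. On two cores, $\Phi_1(D)\le M^2+M/2$. As $2D\le T$, we have $W_1^{\CI}(1,D)\le M$, so $\mathbf j=(1,1)$ gives $\Phi_2(D)\le D$. A safe bound has $W_1(R_2)\ge M^2$, so Eq.~\eqref{eq:classical} requires $M^2/m\le2M$.
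\end{proof}

\noindent{\bf Why all alignments are needed.}
Lemma~4.5 and Eq.~(5) of~\cite{Dinh} allow only $(\lfloor(t-L_i+R_i)/T_i\rfloor-1)^+$ body jobs. No sound test can dominate that formula as printed. Let $m=8$. Let $\tau_1$ be a node of WCET $8$ followed by $24$ parallel unit nodes, with $D_1=T_1=12$, and let $\tau_2$ be one node of WCET $11$. For $t\le19$ the formula counts no body job, so it yields $R_2\le11+64/8=19$. Now release $\tau_1$ at $-8$, $4$ and $16$, with its first node executing for $8$, $0$ and $0$. A job of $\tau_2$ released at $0$ is blocked in $[0,3)$, $[4,7)$ and $[16,19)$, and it completes at $20$.

\section{Distance from the Exact Test}

We now show that schedulability itself supplies a good vector $\mathbf j$. Let $\mathcal T$ be schedulable on $m$ unit-speed cores. Fix $k$ and a rational $H\ge R_k^*$. For $i<k$, let $x_i\equals\min(H,T_i)$, and let $p_i$ be the least $j$ that attains the minimum in $g_i(x_i)$.

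\begin{lemma}[Number of Long Chains]\label{lem:long}
We have $\sum_{i<k}p_i\le m-1$.
\end{lemma}
\begin{proof}
If $T_i<H$, then $L_i\le x_i$, so $j$ chains cover at most $jx_i$ and $p_i=0$. Hence all chains given by Lemma~\ref{lem:GK} have length $H$. Suppose that there are at least $m$ of them, and select exactly $m$. Release one job of each task concerned at time $0$, with the times $c'$ on the selected chains and zero elsewhere.

At most $m$ of these nodes are ever ready together, so none waits, and the jobs complete by $H$. They execute $mH$ work and thus fill all cores in $[0,H)$. A job of $\tau_k$ released at $0$ with its WCETs completes after $H$, a contradiction.
\end{proof}

To bound the remaining work, we let each higher priority job pass almost instantly through its narrow phases. A job is then, nearly all the time, either wide or complete.

\begin{lemma}[Total Load]\label{lem:load}
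We have $\sum_{i<k}g_i(x_i)/x_i\le4m$.
\end{lemma}
\begin{proof}
Write $g_i=g_i(x_i)$ and $q_i=\lceil g_i/(2x_i)\rceil$, and let $0<\eta<1$. Release a job $J$ of $\tau_k$ at $0$ with its WCETs. Release each $\tau_i$, $i<k$, at the multiples of $T_i$ in $[0,H)$. Break ties by a fixed order.

The execution times of the higher priority jobs are defined as the schedule unfolds. Node $v$ of $\tau_i$ starts with the budget $c'_v$ that Lemma~\ref{lem:GK} gives for $x_i$, and it completes when its budget is spent. A pending job of $\tau_i$ is \emph{hurried} when it has fewer than $q_i$ ready nodes and all of them run. A running node spends budget at rate $1/\eta$ while its job is hurried, and at rate $1$ otherwise. Each node executes for at most $c'_v$, so this is a legal scenario. In particular, $J$ completes by $H$.

While a job is hurried, the largest remaining budget of its paths falls at rate $1/\eta$. So it is hurried for at most $\eta x_i$ time units, during which it spends at most $(q_i-1)x_i<g_i/2$ budget. A completed job has therefore executed at least $g_i/2$ work.

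Choose $\eta$ so that the hurried times of all jobs sum to less than $L_k$. Job $J$ runs for at least $L_k$ time units. Hence there is $t\in(0,H)$ at which $J$ runs and no job is hurried. At $t$, all ready higher priority nodes run, and there are fewer than $m$ of them. Each task $\tau_i$ with a pending job has at least $q_i$ ready nodes. So the sum of $g_i/x_i$ over these tasks is at most $2m$.

Every other $\tau_i$ has completed $\lfloor t/T_i\rfloor+1\ge t/x_i$ jobs. At most $mt$ work was executed before $t$, so the sum of $g_i/x_i$ over those tasks is also at most $2m$.
\end{proof}

\begin{theorem}[Accuracy for Every Priority Order]\label{th:acc}
Let $\mathcal T$ be GFP schedulable on $m$ unit-speed cores for all execution times in $[0,c_v]$, and let $d\ge0$ be an integer. On $m+d$ cores of speed
\[
s\ge1+\frac{13m}{d+1},
\]
we have $\Phi_k(H)\le H$ for every $k$ and every rational $H\ge R_k^*$, whatever values $R_i\le D_i$ and $Q_i\ge L_i/s$ are used. Hence both tests are $(d,1+13m/(d+1))$-accurate.
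\end{theorem}
\begin{proof}
We keep all task parameters at unit speed and divide by $s$ explicitly. Take $\mathbf j=(p_1,\dots,p_{k-1},1)$. On $m+d$ cores, Lemma~\ref{lem:long} gives $\delta(\mathbf j)\ge d+1$.

Since $a\le T_i$, the bracket in Eq.~\eqref{eq:CI} has at most $\lceil H/T_i\rceil+1\le3H/x_i$ non-zero terms. Each is at most $u_i(p_i)/s\le g_i(x_i)/s$. By Lemma~\ref{lem:load}, for every $S$,
\[
\sum_{i<k}W_i^S(p_i,H)\le12mH/s .
\]
From $R_k^*\le H$ we get $L_k\le H$ and $u_k(1)\le C_k\le mH$. Therefore
\[
\Phi_k(H)\le\frac Hs\Big(1+\frac{13m}{d+1}\Big)\le H .
\]
Taking $H=D_k$ proves the last claim.
\end{proof}

For example, speed $14$ suffices on $2m$ cores, and speed $1+\epsilon$ suffices on $O(m/\epsilon)$ cores for $\epsilon\le1$. In contrast, the test of~\cite{Melani} is not $(d,s)$-accurate for any $d$ and $s$. Two single-node tasks with $C_1=D_1=T_1=M$ and $C_2=D_2=T_2=1$ are schedulable on two cores, yet that test rejects them on any fixed platform once $M$ is large.

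\section{Limits on the Accuracy of Efficient Tests}

Consider sets $N_1,\dots,N_\nu\subseteq\{1,\dots,\nu\}$ with $z\in N_z$ for all $z$. An index set $I$ is \emph{independent} if $z\notin N_{z'}$ for all distinct $z,z'\in I$. A sequence of indices is \emph{fresh} if each of its sets contains an element that lies in none of the earlier ones. The next lemma uses the graph product argument of Chalermsook et al.~\cite{CLN} for semi-induced matchings. We include its short proof.

\begin{lemma}[A Hard Gap Problem]\label{lem:gap}
For every $\gamma\in(0,1/2)$ it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Large:} some independent set has size at least $\nu^{1-\gamma}$.
\item \emph{Small:} every fresh sequence has length at most $\nu^\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
By~\cite{Zuckerman}, it is NP-hard to distinguish graphs on $\nu_0$ vertices with independence number $\alpha\ge\nu_0^{1-\gamma/2}$ from those with $\alpha\le\nu_0^{\gamma/2}$. Fix an integer $\kappa>2/\gamma$ and use the $\nu=\nu_0^\kappa$ tuples of $\kappa$ vertices as indices. Let $N_z$ contain $z$ and all tuples adjacent to $z$ in some coordinate. There is an independent index set of size $\alpha^\kappa$.

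Take a fresh sequence $z_1,z_2,\dots$ with new elements $y_1,y_2,\dots$. The tuples $z_j$ with $y_j=z_j$ are distinct and pairwise non-adjacent in every coordinate, so there are at most $\alpha^\kappa$ of them. Label every other $j$ with a pair $(c,y_j[c])$, where $c$ is a coordinate in which $y_j$ and $z_j$ are adjacent. Equal labels for $i<j$ would give $y_j\in N_{z_i}$, so the labels are distinct. The length is thus at most $\alpha^\kappa+\kappa\nu_0$. For $\alpha\le\nu_0^{\gamma/2}$ and large $\nu_0$, this is at most $\nu^\gamma$.
\end{proof}

A test is \emph{pseudo-polynomial} if it runs in polynomial time when all numbers, including those that describe the platform, are written in unary.

\begin{theorem}[Optimality of the Exponent]\label{th:hard}
Fix a rational $\beta\in[0,2)$, a number $\epsilon>0$, and a polynomial-time computable integer function $d$ with $0\le d(m)\le m^\beta$. Let execution times range over $[0,c_v]$ and let ties within a task be arbitrary. Unless $\mathrm P=\mathrm{NP}$, no sound pseudo-polynomial test is $(d,1+m^{1-\beta-\epsilon})$-accurate. This holds already for three tasks if $\beta<1$, and for one task if $\beta\ge1$.
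\end{theorem}

We may assume that $\epsilon<1$ is rational and that $\nu$ is large. Write $\Gamma=\lceil\nu^\gamma\rceil$. From an instance of Lemma~\ref{lem:gap} we build a task-set, a number $m$ and a speed $s\ge1+m^{1-\beta-\epsilon}$, with all numbers polynomial in $\nu$. In the small case the task-set is schedulable on $m$ unit-speed cores. In the large case it is not schedulable on $m+d$ cores of speed $s$, where $d=d(m)$. A sound and accurate test, run on the latter platform, would distinguish the two cases.

\begin{proof}[Proof for $\beta<1$]
Let $\gamma=\epsilon/3$, $m=\lceil(3\nu)^{1/(1-\beta)}\rceil$ and $s=\lceil7\nu^{1-\epsilon}\rceil$. Then $3\nu\le m^{1-\beta}\le6\nu$. It follows that $\nu(d+2)\le m$ and $s\ge1+m^{1-\beta-\epsilon}$. The tasks are as follows.
\begin{itemize}
\item $\tau_1$ has two nodes $v_y\to v'_y$, each of WCET $\nu$, for every $y\le\nu$. For every $z\le\nu$ it has a \emph{block} of $d+1$ unit nodes whose parents are the $v_y$ with $y\in N_z$.
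\item $\tau_2$ has $m-\nu-1$ parallel nodes of WCET $\nu$.
\item $\tau_3$ is one unit node.
\end{itemize}
Let $D_1=T_1=D_2=T_2=5\nu$ and $D_3=T_3=\Gamma+1$.

\emph{Small case.} A job of $\tau_1$ never has more than $\nu(d+2)\le m$ ready nodes. They never wait, so the job completes within $2\nu$. List the distinct instants at which the last parent of some block completes, and choose one such block for each instant. Its last parent is not a parent of any block chosen earlier, so the indices form a fresh sequence. Hence block nodes run during at most $\Gamma$ time units per job.

A window of length $2\nu$ meets at most one job of $\tau_1$. When no block node runs, $\tau_1$ uses at most $\nu$ cores, and the rest suffice for a job of $\tau_2$ and a job of $\tau_3$. Their response times are therefore at most $\nu+\Gamma$ and $1+\Gamma$, and all deadlines are met.

\emph{Large case.} Let $\{z_1,\dots,z_\ell\}$ be independent, with $\ell\ge\nu^{1-\gamma}$. Release one job of each task at $0$ on $m+d$ unit-speed cores. Let $v_y$ execute for $j-1$ time units, where $j$ is least with $y\in N_{z_j}$, if there is such a $j$. All other nodes take their WCETs.

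By independence, $v_{z_j}$ completes at $j-1$, so block $z_j$ runs in $[j-1,j)$. Throughout $[0,\ell)$, tasks $\tau_1$ and $\tau_2$ thus have at least $\nu+(d+1)+(m-\nu-1)=m+d$ ready nodes. At speed $s$, the same scenario blocks $\tau_3$ for $\ell/s\ge\nu^{2\gamma}/8>D_3$ time units.
\end{proof}

\begin{proof}[Proof for $\beta\ge1$]
Let $\gamma=\min(\epsilon,2-\beta)/4$ and
\begin{gather*}
m=(2\Gamma+5)\nu+1,\quad h=m+d,\quad P=(\nu+2)h,\\
D=T=P+2h,\qquad s=1+\lceil\nu^{2-2\gamma}\rceil/D .
\end{gather*}
Then $h\le2m^\beta=O(\nu^{2-2\gamma})$. Also, $Dm^{1-\beta-\epsilon}=O(\nu m^{1-\epsilon})=O(\nu^{2-3\gamma})$, so $s\ge1+m^{1-\beta-\epsilon}$.

The single task has unit WCETs. For $y=0,\dots,\nu$ it has a \emph{rail} $(y,1)\to\dots\to(y,P)$. For $1\le z\le\nu$, \emph{slot} $z$ consists of the positions $zh+1,\dots,zh+h$. Each position $p$ of slot $z$ carries a \emph{bundle} of $\nu$ leaves. Their parents are $(y,p)$ for $y\in N_z$, and $(y,p-h)$ for all $y$.

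\emph{Large case.} Use $h$ unit-speed cores and an independent set $I$ of size at least $\nu^{1-\gamma}$. For each rail $y$, give zero execution time to its nodes in the first slot $z\in I$ with $y\in N_z$, if there is one. Give zero time to the leaves of slots outside $I$, and unit time to all other nodes. Break ties in favour of leaves.

The rails receive service in step. For $z\in I$, independence implies that rail $z$ skips slot $z$ and no earlier slot. So no leaf of slot $z$ is ready until the rails have received $zh$ units of service. At that instant all $\nu h$ leaves of the slot become ready, and they stop all rails for $\nu$ time units. Rail $0$ skips nothing, so it completes at
\[
P+\nu|I|\ge P+\nu^{2-\gamma}>sD .
\]
At speed $s$ the deadline is missed.

\emph{Small case.} Consider any execution of one job, released at $0$ on $m$ unit-speed cores. Let $\varphi(t)$ be the time in $[0,t)$ during which some core is idle. All ready nodes run at such instants. Let $\psi(y,p)$ be the value of $\varphi$ when $(y,p)$ completes. Then the \emph{lead} $\lambda(y,p)=p-\psi(y,p)$ is non-negative and non-decreasing in $p$. Put $\Lambda=\min_y\lambda(y,P)$. When the job completes, $\varphi\le P-\Lambda+1$. It remains to bound the time during which all cores are busy.

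Let $\psi_p$ be the value of $\varphi$ when the last parent of bundle $p$ completes, and let $\lambda_p=p-\psi_p$. For $p$ in slot $z$,
\begin{equation}\label{eq:lead}
\lambda_p=\min\Big\{\min_{y\in N_z}\lambda(y,p),\ h+\min_y\lambda(y,p-h)\Big\}.
\end{equation}
So $0\le\lambda_p\le h+\Lambda$, and both $\psi_p$ and $\lambda_p$ are non-decreasing within a slot.

Say that a slot \emph{crosses} $\theta$ if $\lambda_p<\theta$ at its first position and $\lambda_p\ge\theta$ at its last. Suppose that $z$ crosses $\theta$ and is not the first slot to do so. At its first position, the second term of Eq.~\eqref{eq:lead} is already at least $\theta$. So is the lead of every rail in $N_{z'}$, for each earlier slot $z'$ that crosses $\theta$. Hence $N_z$ contains a rail outside all those sets. The slots that cross $\theta$ therefore form a fresh sequence. Integrating over $\theta$, the increases of $\lambda_p$ within slots sum to at most $\Gamma(h+\Lambda)$.

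Call bundle $p$ \emph{early} if it is the first of its slot or if $\psi_p-\psi_{p-1}<1/2$. The latter means $\lambda_p-\lambda_{p-1}>1/2$, so at most $\nu+2\Gamma(h+\Lambda)$ bundles are early.

Let $p<p'$ be bundles whose slots have equal parity, with $p'$ not early. Then $\psi_{p'-1}\ge\psi_p$. Within one slot this is monotonicity. For different slots, $p'-1-h\ge p$, so $\psi_{p'-1}\ge\max_y\psi(y,p)\ge\psi_p$. In both cases $\psi_{p'}\ge\psi_p+1/2$. A bundle with a ready leaf at time $t$ has $\psi_p\in(\varphi(t)-1,\varphi(t)]$. So at most four bundles that are not early have ready leaves at any instant.

When all cores are busy, at least $m-(\nu+1)-4\nu=2\Gamma\nu$ of them therefore run leaves of early bundles. This lasts for at most
\[
\frac{\nu\,(\nu+2\Gamma(h+\Lambda))}{2\Gamma\nu}\le\nu+h+\Lambda
\]
time units. The job completes by $P+1+\nu+h\le D$. As $D=T$, every job runs alone, and the task is schedulable.
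\end{proof}

In particular, unless $\mathrm P=\mathrm{NP}$, neither resource alone gives a constant guarantee. Without extra cores, speed $m^{1-\epsilon}$ is not enough for any sound pseudo-polynomial test. Without extra speed, $m^{2-\epsilon}$ extra cores are not enough.

\section{Conclusions}

Covering every task with chains gives a GFP schedulability test for constrained deadline DAG tasks that improves on the workload-based scheme of Eq.~\eqref{eq:classical}. When nodes may complete arbitrarily early and ties within a task are arbitrary, the test is within speed $1+13m/(d+1)$ of exact with $d$ extra cores, for every priority order. For $d=\lfloor m^\beta\rfloor$ with rational $0\le\beta<2$, its exponent is optimal among sound pseudo-polynomial tests unless $\mathrm P=\mathrm{NP}$.

We have not optimized the constant $13$ or evaluated the test experimentally, and we claim no dominance over the tests of~\cite{Bonifaci,Jiang} for particular priority orders. We leave open the range $\beta\ge2$ and the accuracy that can be achieved when nodes have positive minimum execution times.

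\end{document}
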